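# On the priors that optimal transport and Schrödinger bridges cannot see

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport with a prior charges mass for departing from a given velocity field. We ask which priors have no influence on the optimal couplings, and prove the following. a) In dimension at least two, a smooth prior of sublinear growth has no influence exactly when, in a suitable moving frame, it is itself the velocity field of an optimal transport. b) A gradient prior with bounded Feynman–Kac potential has no influence on the endpoint couplings of Schrödinger bridges exactly when it is itself an $h$-transform of Wiener measure. c) Only spatially uniform priors escape both problems. d) All three statements fail for priors of linear growth. The prior may depend on time, and no smallness, decay or periodicity is assumed.

## I. Introduction

The Benamou–Brenier problem [2] selects, among the flows joining two densities, the one of least kinetic energy. Chen, Georgiou and Pavon [1] proposed measuring this energy relative to a *prior* velocity field $v(x,t)$, much as a Schrödinger bridge measures entropy relative to a prior diffusion [3]. Optimal maps for such costs are covered by the theory of Lagrangian costs [4], [5], and linear priors can be handled explicitly [6], [7].

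Two priors are singled out in [1]. The first motivates the problem: it is the optimal velocity field of an earlier transport, which has to be revised when the marginals change. The second is the field $v=-3x$ of the numerical example. Short computations, given below, show that the optimal coupling is the same as with no prior at all, for the first whenever it is globally smooth and for the second always. Which priors, then, can be *invisible* in this sense? The difficulty is that a coupling records only the times $0$ and $1$, so a deflection suffered early could be undone later and far away.

If the paths between the endpoints are also observed, the answer is a local computation, as in Clark's characterization of diffusions with the same bridges [8]. With endpoint data alone, the closest results we know are rigidity and inverse theorems in mechanics. Boundary rigidity for magnetic and potential forces [9], [10] concerns static fields on compact domains. Classical inverse scattering [11], [12] requires decay at infinity. Hopf-type rigidity for Newton equations [13] relies on periodicity or compact support. A quantum problem with initial and final data is solved in [14] for decaying potentials. None of these applies to a time-dependent field that fills space and may grow.

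We determine all invisible priors of sublinear growth, and this growth condition is sharp. The proof borrows two ideas. One is the comparison of two flows through Liouville's theorem, in the manner of Mukhometov and Croke [15], [16]. The other is velocity averaging [17]. We combine them into an iteration that improves the decay of the mean deflection by a fixed power at each step, and this takes the place of assumptions at infinity. At positive noise we use a different argument, based on logarithmic convexity [18], [19]. We do not settle non-gradient priors at a single positive noise level.

The paper is organized as follows. Section II states the result for optimal transport and reduces it to a statement about the cost. Section III recasts that statement in Hamilton–Jacobi form, and Section IV proves it. Section V treats Schrödinger bridges, and Section VI compares the two problems. Examples are collected in Section VII.

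## II. Optimal transport with an invisible prior

### A. The problem

A smooth field $v:\mathbb R^n\times[0,1]\to\mathbb R^n$ is called *sublinear* if, for some $\gamma\in[0,1)$,

$$|\partial_t^jv(x,t)|\le C_j(1+|x|)^\gamma\qquad(j\ge0),$$

and every derivative of $v$ involving a differentiation in $x$ is bounded. We use the particle form of transport with prior [1, Section VII], namely the Kantorovich problem with cost

$$c(x,y)=\min\Big\{\int_0^1\tfrac12|\dot X-v(X,t)|^2dt:\ X(0)=x,\ X(1)=y\Big\}.\tag{1}$$

Along an extremal, the momentum $m=\dot X-v(X,t)$ obeys $\dot m=-Dv^\top m$. Equivalently,

$$\ddot X=\Omega\dot X+E,\qquad \Omega=Dv-Dv^\top,\qquad E=\partial_tv+\nabla\tfrac12|v|^2.\tag{2}$$

The flow of (2) is complete, and it preserves Lebesgue measure in $(X,\dot X)$ because $\Omega$ has zero trace.

A *frame* is a smooth path $h$ with $h(0)=h(1)=0$. In this frame the prior becomes

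$$v_h(x,t)=v(x+h(t),t)-\dot h(t).$$

The field $v_h$ is sublinear and has the same cost as $v$. Its coefficients in (2) are

$$\Omega_h=\Omega(\cdot+h,t),\qquad E_h=E(\cdot+h,t)+\Omega(\cdot+h,t)\dot h-\ddot h.\tag{3}$$

**Theorem II.1.** *Let $n\ge2$ and let $v$ be sublinear. The following are equivalent.*

*(i) Between any two nondegenerate Gaussian measures, the optimal map for $\frac12|x-y|^2$ is also optimal for $c$.*

*(ii) For all marginals with finite second moments, the two costs have the same optimal couplings.*

*(iii) $c(x,y)=\frac12|x-y|^2+a(x)+b(y)$ for some functions $a,b$.*

*(iv) There are a frame $h$ and a smooth function $\psi$ such that*

$$v_h=\nabla\psi,\qquad \partial_t\psi+\tfrac12|\nabla\psi|^2=0.$$

We call such a prior *invisible to optimal transport*. By the verification result in [1, Section II], the field $\nabla\psi$ in (iv) is the optimal velocity of a problem without prior. Up to the frame, therefore, the motivating example of [1] accounts for all invisible priors.

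Under (iv), $\frac12|\dot X-\nabla\psi|^2=\frac12|\dot X|^2-\frac d{dt}\psi(X,t)$, which gives (iii). Under (iii), the next lemma shows that $a,b$ are continuous and grow at most quadratically, which gives (ii). Clearly (ii) implies (i). It remains to prove (i)⇒(iii) and (iii)⇒(iv). Throughout, we write

$$\theta=\frac{2+\gamma}3<1,\qquad \eta=\frac{1-\theta}3>0.$$

**Lemma II.2.** *The minimum in (1) is attained and $c$ is locally Lipschitz. With $r=1+|x|+|y|$, every minimizer satisfies*

$$\big|c(x,y)-\tfrac12|y-x|^2\big|\le Cr^{1+\gamma},\qquad \sup_t|\dot X(t)-(y-x)|\le Cr^\theta.\tag{4}$$

*Proof.* The straight line has action at most $Cr^2$. By Gronwall's inequality, paths from $x$ with such action stay in the ball $B_{Cr}$, where $|v|\le Cr^\gamma$. The direct method gives a minimizer, and adding affine functions of $t$ to minimizers gives the Lipschitz bound.

The triangle inequality in $L^2(0,1)$ shows that $\sqrt{2c}$ and $\|\dot X\|_2$ both equal $|y-x|+O(r^\gamma)$. This proves the first estimate. For $f=\dot X-(y-x)$ it also gives

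$$\|f\|_2^2=\|\dot X\|_2^2-|y-x|^2\le Cr^{1+\gamma}.$$

The equation for $m$ gives $|\dot X|\le Cr$, and then (2) gives $|\dot f|\le Cr$. The second estimate follows from $\|f\|_\infty\le C\big(\|f\|_2+\|f\|_2^{2/3}\|\dot f\|_\infty^{1/3}\big)$. ∎

### B. From couplings to the cost

Assume (i), and set

$$d=c(x,y)+c(x',y')-c(x,y')-c(x',y).$$

If $(x-x')\cdot(y-y')>0$, some affine map with symmetric positive definite linear part sends $x$ to $y$ and $x'$ to $y'$. It is the quadratic optimal map between two Gaussians, so it is optimal for $c$. For a continuous nonnegative cost, the support of an optimal coupling of finite cost is cyclically monotone [4, Theorem 5.10]. Hence $d\le0$. Exchanging $y$ with $y'$ and using continuity, we find that $d=0$ whenever $x-x'\perp y-y'$.

It follows that $\partial_{x_i}\partial_{y_j}c=-\Lambda\delta_{ij}$ for a scalar distribution $\Lambda$. Given $j$, choose $i\ne j$. Then

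$$\partial_{x_j}\Lambda=-\partial_{x_i}(\partial_{x_j}\partial_{y_i}c)=0,$$

and likewise $\partial_{y_j}\Lambda=0$. Thus $\Lambda$ is constant, and $c+\Lambda x\cdot y$ is a function of $x$ plus a function of $y$. Taking $y=x$ and $x'=y'=0$ gives $d=-\Lambda|x|^2$, while (4) gives $d=-|x|^2+o(|x|^2)$. So $\Lambda=1$, which is (iii).

## III. A Hamilton–Jacobi formulation

Assume (iii) throughout this section and the next. Let $Y(x,m)$ be the position at time $1$ of the extremal with initial data $(x,m)$. If $a$ is differentiable at $x$, the first variation shows that any minimizer from $x$ to $x+p$ has

$$m(0)=-\nabla_xc(x,x+p)=p-\nabla a(x).$$

Choosing $p=\nabla a(x)$ yields $\nabla a(x)=Y(x,0)-x$ almost everywhere, so $a$ is smooth. Consequently the minimizer $X(t)=X(t;x,p)$ from $x$ to $x+p$ is unique and smooth in all variables. For each $t$, the map $(x,p)\mapsto(X(t),\dot X(t))$ is a shear followed by the flow of (2). It is therefore a measure-preserving diffeomorphism of $\mathbb R^{2n}$.

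Fix $p$. By (iii), every path $\xi$ ending at $y$ satisfies

$$p\cdot\xi(0)-a(\xi(0))+\int_0^1\tfrac12|\dot\xi-v|^2dt\ \ge\ p\cdot y-\tfrac12|p|^2+b(y),\tag{5}$$

with equality for $X(\cdot\,;y-p,p)$. Thus this extremal is minimizing even when its initial point is free.

We claim that $\partial_xX(t)$ is invertible. It is the identity at $t=0,1$. If a nonzero Jacobi field $\partial_xX(\cdot)\,e$ vanished at some $t_0\in(0,1)$, its truncation at $t_0$ would annul the nonnegative second variation of (5). The truncation would then be a minimizer of that quadratic form, hence $C^1$, which is impossible.

By (4), the map $x\mapsto X(t;x,p)$ is also proper, so it is a diffeomorphism. The method of characteristics now gives a smooth solution on $\mathbb R^n\times[0,1]$ of

$$\partial_tS^p+v\cdot\nabla S^p+\tfrac12|\nabla S^p|^2=0,\qquad S^p(z,0)=p\cdot z-a(z).$$

It satisfies $\nabla S^p(X(t),t)=m(t)$, and its value at time $1$ is the right side of (5). Define

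$$w^p=S^p-p\cdot z+\tfrac12|p|^2t,\qquad u^p=\nabla w^p+v.$$

Then $u^p(X(t),t)=\dot X(t)-p$. Together with (4), this proves the following.

**Proposition III.1.** *For every $p\in\mathbb R^n$,*

$$(\partial_t+p\cdot\nabla)w^p+\tfrac12|u^p|^2=\tfrac12|v|^2-p\cdot v.\tag{6}$$

*The end values $w^p(\cdot,0)=-a$ and $w^p(\cdot,1)=b$ do not depend on $p$, and*

$$|u^p(z,t)|\le C(1+|z|+|p|)^\theta.\tag{7}$$

We measure the deviation from free motion by two energies. One is taken along the line $\ell(t)=x+tp$ and the other along the minimizer:

$$e_0(x,p)=\tfrac12\int_0^1|u^p(\ell(t),t)|^2dt,\qquad e_1(x,p)=\tfrac12\int_0^1|\dot X-p|^2dt.$$

For a smooth vector field $A$ and a smooth function $V$, put

$$\Phi[A,V](x,p)=\Big(\int_\ell-\int_X\Big)(V\,dt-A\cdot dz).$$

The two curves have the same endpoints. By Stokes' theorem, $\Phi[A,V]$ depends only on the pair $(DA-DA^\top,\ \partial_tA+\nabla V)$, which we call the *field* of $(A,V)$. The dependence is linear, and continuous for locally uniform convergence.

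Let $\omega=\frac12|v|^2dt-v\cdot dz$. Integrating (6) along $\ell$ gives $e_0=\int_\ell\omega-a(x)-b(x+p)$. Expanding the action of $X$ and using (iii) gives $e_1=a(x)+b(x+p)-\int_X\omega$. Hence

$$e_0+e_1=\Phi[v,\tfrac12|v|^2],\tag{8}$$

and the field of the pair on the right is $(\Omega,E)$.

## IV. Rigidity of the prior

For $R\ge1$, set

$$M(R)^2=R^{-2n}\iint_{B_R\times B_R}(e_0+e_1)\,dx\,dp,\qquad \|f\|_R^2=R^{-n}\int_0^1\!\!\int_{B_R}|f|^2dz\,dt.$$

By (4) and (7), $M(R)\le CR^\theta$. We shall show that, in a suitable frame, $M$ decays faster than every power of $R$.

### A. An energy inequality

Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B_1\times B_1$ and supported in $B_2\times B_2$. Write $\chi_R=\chi(\cdot/R)$ and $\langle\Phi\rangle_R=R^{-2n}\iint\chi_R\Phi\,dx\,dp$.

**Lemma IV.1.** *There are constants $C$ and $\Gamma\ge2$ such that, for all smooth $(A,V)$,*

$$|\langle\Phi[A,V]\rangle_R|\le CM(\Gamma R)\big(\|A\|_{\Gamma R}+R^{-1}\|V\|_{\Gamma R}\big).\tag{9}$$

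*A field of the form $(0,U(t))$ satisfies $|\langle\Phi\rangle_R|\le CM(\Gamma R)\|U\|_{H^{-1}(0,1)}$.*

*Proof.* Both $(x,p)\mapsto(x+tp,p)$ and $(x,p)\mapsto(X(t),\dot X(t))$ preserve Lebesgue measure. Changing variables in the integral along $\ell$, we obtain

$$\iint\chi_R\Phi=\int_0^1\!\!\iint\big(V(X,t)-A(X,t)\cdot\dot X\big)\big[\chi_R(X-t\dot X,\dot X)-\chi_R(x,p)\big]dx\,dp\,dt.$$

By (4), wherever the bracket is nonzero, the vectors $x,p,X,\dot X$ all lie in $B_{\Gamma R}$ for a fixed $\Gamma$. The bracket is at most $CR^{-1}(|X-\ell|+|\dot X-p|)$, whose $L^2(0,1)$ norm is at most $CR^{-1}\sqrt{e_1}$. Apply the Cauchy–Schwarz inequality, and integrate the first factor in the variables $(X,\dot X)$. This gives (9).

For the field $(0,U)$ we have $\Phi=\int_0^1U\cdot(\ell-X)\,dt$, and $\|\ell-X\|_{H^1_0}\le C\sqrt{e_1}$. ∎

### B. Averaging over velocities

Let $K$ range over the powers of $2$, and put $D=-i\nabla$. Let $L_K$ be the spatial Fourier multiplier $\vartheta(D/K)$, where $\vartheta$ is a smooth radial function equal to $1$ on $B_1$ and supported in $B_2$. Let $P_K=L_K-L_{K/2}$. Define

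$$\phi_K=\Delta^{-1}\nabla\cdot P_Kv,\qquad A_K=P_Kv-\nabla\phi_K,\qquad V_K=\tfrac12P_K|v|^2+\partial_t\phi_K.$$

Then $\nabla\cdot A_K=0$, and the field of $(A_K,V_K)$ is $(P_K\Omega,P_KE)$. Sublinearity gives, for all $j$ and $N$,

$$|\partial_t^jA_K|+|\partial_t^jV_K|+|\phi_K|\le C_{j,N}(1+K)^{-N}(1+|z|+K^{-1})^2.\tag{10}$$

**Lemma IV.2.** *Fix $\delta\in(0,1)$, $\Gamma\ge1$ and $N$. There is $C$ such that, whenever $R\ge1$ and $R^{\delta-1}\le K\le R$,*

$$\|A_K\|_{\Gamma R}+R^{-1}\|V_K\|_{\Gamma R}\le C\big(R^{-\eta}M(CR)+R^{-N}\big).\tag{11}$$

*Proof.* We may take $R$ large. Call a term *negligible* if it is $O(R^{-N})$ for every $N$, uniformly in $K$. Set

$$\lambda=R^{2\eta},\qquad \tau=\frac{\lambda}{RK},\qquad \rho=R^{-\delta/2}.$$

We first work on $B_{\Gamma R}\times[\rho,1-\rho]$.

*Step 1: an averaged equation.* Let $w_K^p=P_Kw^p+\phi_K$. Since $\nabla w_K^p+A_K=P_Ku^p$, we have $w_K^p=\Delta^{-1}\nabla\cdot P_Ku^p$. Equation (6) becomes

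$$V_K-p\cdot A_K=(\partial_t+p\cdot\nabla)w_K^p+\tfrac12P_K|u^p|^2.\tag{12}$$

For a unit vector $e$, write $q^\perp=q-(q\cdot e)e$. Let $\mu$ be either of

$$\mu_0(q,e)=\kappa(q\cdot e)\varrho(|q^\perp|^2),\qquad \mu_1(q,e)=q^\perp\mu_0(q,e).$$

Here $\kappa\in C_c^\infty(-\frac12,\frac12)$ equals $1$ near $0$, and $\varrho\ge0$ is smooth, positive at $0$ and zero on $[\frac14,\infty)$. For a family $f=(f^p)$ with spatial spectrum in $K/2\le|k|\le2K$, define

$$\mathcal M_\sigma f(z)=R^{-n}\int_{B_R}\Big[|D|\,\mu\Big(\frac pR,\frac D{|D|}\Big)f^p\Big](z+\sigma p)\,dp,$$

$$T_\beta f(z,s)=\int_0^1\beta\Big(\frac{t-s}\tau\Big)\mathcal M_{t-s}f(\cdot,t)(z)\,dt.$$

Take $\beta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Apply $T_\beta$ to (12) and integrate by parts along the lines of velocity $p$. This gives

$$T_\beta(V_K-p\cdot A_K)=-\tau^{-1}T_{\beta'}w_K+\tfrac12T_\beta P_K|u|^2+\Big[\beta\Big(\frac{t-s}\tau\Big)\mathcal M_{t-s}w_K(\cdot,t)\Big]_{t=0}^{t=1}.\tag{13}$$

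*Step 2: the left side and the boundary terms.* Let $\check\kappa(r)=\int\kappa(r')e^{irr'}dr'$ and $H_\sigma=R|D|\check\kappa(R\sigma|D|)$. Integrate in $q^\perp$, using parity and $k\cdot\hat A_K=0$. We find

$$\mathcal M_\sigma(V_K-p\cdot A_K)=c_\mu H_\sigma Z,\qquad c_\mu\neq0,$$

where $Z=V_K/R$ for $\mu_0$, and $Z=A_K$ for $\mu_1$.

Smoothly localized to frequencies $|k|\sim K$, the operator $H_\sigma$ has a kernel bounded by

$$C_N\,RK(1+RK|\sigma|)^{-N}\,K^n(1+K|z|)^{-N}.\tag{14}$$

Since $\kappa=1$ near $0$, the integral $\int_{\mathbb R}\sigma^jH_\sigma\,d\sigma$ equals $2\pi I$ for $j=0$ and vanishes for $j\ge1$.

Replace $Z(\cdot,s+\sigma)$ by its Taylor polynomial in $\sigma$ of degree $J-1$. By (10) and (14), the error is $O(R^2(RK)^{-J})=O(R^{2-\delta J})$. We may then remove $\beta$ and extend the integral to all $\sigma\in\mathbb R$ with negligible error, because both changes concern only $RK|\sigma|\ge\min(\lambda,R^{\delta/2})$. As $J$ is arbitrary, the left side of (13) equals $2\pi c_\mu Z$ up to a negligible term.

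At $t=0,1$, the function $w_K^p$ is independent of $p$, and it is bounded by $C(R+|z|)^2$. On such a function, $\mathcal M_\sigma$ acts as a constant multiple of $R^{-1}H_\sigma$. At these two times $RK|t-s|\ge R^{\delta/2}$, so (14) shows that the boundary terms in (13) are negligible.

*Step 3: the remaining terms.* In the two remaining terms, replace $u^p$ by its restriction $\tilde u^p$ to $B_{(\Gamma+2)R}\times[0,1]$, extended by zero. The translations in $T_\beta$ have length at most $R$, and the multipliers have kernels that decay rapidly on the scale $1/K\le R^{1-\delta}$. By (7), the error is negligible. By the definition of $e_0$,

$$\mathcal U^2:=R^{-n}\int_{B_R}\|\tilde u^p\|_{L^2}^2\,dp\le CR^nM((\Gamma+3)R)^2.$$

Take the Fourier transform in space and time, with dual variables $(k,\varpi)$. The term $\tau^{-1}T_{\beta'}w_K$ becomes an average over $p\in B_R$ of the transform of $\tilde u^p$. Its weight is a bounded multiplier, supported in $|k|\sim K$, times $\mathcal B(\tau(\varpi+p\cdot k))$, where $\mathcal B$ is a fixed Schwartz function. Now

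$$R^{-n}\int_{B_R}|\mathcal B(\tau(\varpi+p\cdot k))|^2dp\le\frac C{\tau RK}=\frac C\lambda.$$

By Cauchy–Schwarz and Plancherel, this term has $L^2$ norm at most $C\lambda^{-1/2}\mathcal U=CR^{-\eta}\mathcal U$.

For the quadratic term, (7) gives $|\tilde u^p|^2\le CR^\theta|\tilde u^p|$. Its $L^2$ norm is therefore at most

$$CK\tau R^\theta\,\mathcal U=C\lambda R^{\theta-1}\mathcal U=CR^{-\eta}\mathcal U.$$

This proves (11) with time restricted to $[\rho,1-\rho]$.

*Step 4: the ends of the time interval.* For $s\in[0,\rho]$, the finite difference formula of order $J$ and (10) give

$$Z(z,s)=\sum_{j=1}^J(-1)^{j+1}\binom Jj Z(z,s+j\rho)+O(R^2\rho^J).$$

Choosing $J$ large extends the estimate to $[0,\rho]$. The interval $[1-\rho,1]$ is treated in the same way. ∎

### C. The iteration

Put $U_K(t)=L_KE(0,t)$. Both $v$ and $E$ are $O((1+|z|)^\gamma)$. Hence, as $K\to0$,

$$L_K\Omega\to0\quad\text{and}\quad\nabla L_KE\to0\qquad\text{locally uniformly.}\tag{15}$$

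**Lemma IV.3.** *Suppose that $M(R)\le CR^\nu$ for all $R\ge1$, where $\nu\le\theta$. Let $\nu'=\nu-\frac34\eta$. Then*

$$\|P_KE(0,\cdot)\|_{H^{-1}}\le CK^{-\nu'}\qquad(K\le1).\tag{16}$$

*If moreover $\nu'\ge0$, or if $U_K\to0$ uniformly as $K\to0$, then $M(R)\le C'R^{\nu-\eta/4}$ for all $R\ge1$.*

*Proof.* Let $\Gamma$ be as in Lemma IV.1, and let $\delta>0$ be small in terms of $n,\nu,\eta$. For $K\le1$, apply Lemma IV.2, with $\Gamma+1$ in place of $\Gamma$, at the scale $R_K=K^{-1/(1-\delta)}$. Note that $KR_K=R_K^\delta$.

The functions $A_K$ and $V_K$ are reproduced by convolution with a Schwartz kernel of scale $1/K$. Apply Cauchy–Schwarz to this convolution on $B_{(\Gamma+1)R_K}$, and use (10) for the tail. For $|z|\le\Gamma R_K$ and $j=0,1$, we obtain

$$\|\nabla^jA_K(z,\cdot)\|_{L^2(0,1)}+\|\nabla^{j+1}V_K(z,\cdot)\|_{L^2(0,1)}\le CK^j(KR_K)^{\frac n2+1}R_K^{\nu-\eta}\le CK^{j-\nu'}.\tag{17}$$

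Since $P_KE=\partial_tA_K+\nabla V_K$, this proves (16).

Given $R$, let $K_0$ be the largest power of $2$ not exceeding $R^{\delta-1}$. By (15), we have the locally uniformly convergent decomposition

$$(\Omega,E)=\sum_{K>K_0}(P_K\Omega,P_KE)+\sum_{K\le K_0}\big(P_K\Omega,\,P_KE-P_KE(0,t)\big)+(0,U_{K_0}).$$

Insert it in (8) and apply Lemma IV.1 to each term. We list the resulting factors that multiply $CM(\Gamma R)$.

In the first sum, use the pairs $(A_K,V_K)$. By (11), the terms with $K\le R$ contribute at most $CR^{\nu-\eta}\log(2R)$. By (10), those with $K>R$ contribute $O(R^{-N})$ for every $N$.

In the second sum, use the pairs

$$A_K-A_K(0,t),\qquad V_K-V_K(0,t)-z\cdot\nabla V_K(0,t).$$

Here $R_K\ge R$, so (17) with $j=1$ applies on $B_{\Gamma R}$. Since $\nu'<1$, the total contribution is at most

$$C\sum_{K\le K_0}RK^{1-\nu'}\le CR^\delta K_0^{-\nu'}.$$

The last term contributes $\|U_{K_0}\|_{H^{-1}}\le CK_0^{-\nu'}\log(2R)$. If $\nu'\ge0$, this follows from (16) and

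$$U_{K_0}=U_1-\sum_{K_0<K\le1}P_KE(0,\cdot).$$

If $\nu'<0$ and $U_K\to0$, it follows from (16) and $U_{K_0}=\sum_{K\le K_0}P_KE(0,\cdot)$.

For small $\delta$, each contribution is $O(R^{\nu-\eta/2})$. Therefore

$$M(R)^2\le\langle e_0+e_1\rangle_R\le CM(\Gamma R)R^{\nu-\eta/2}\le CR^{2\nu-\eta/2}.\qquad∎$$

*Proof of (iii)⇒(iv).* Start from $\nu=\theta$, and apply Lemma IV.3 repeatedly until $\nu'<0$. Then (16) bounds $P_KE(0,\cdot)$ in $H^{-1}$ by a positive power of $K$. By sublinearity, its norm in each $H^j(0,1)$ is at most $C_jK^{-1}$. Interpolating with a sufficiently high Sobolev norm shows that $\sum_{K\le1}P_KE(0,\cdot)$ converges in every $H^j(0,1)$. Thus $U_K$ converges in $C^\infty[0,1]$ to some $\bar U$ as $K\to0$.

Choose the frame $h$ with $\ddot h=\bar U$. The prior $v_h$ also satisfies (iii). By (3) and (15), $L_KE_h(0,\cdot)\to0$ uniformly. For $v_h$, Lemma IV.3 can therefore be applied indefinitely, starting again from $\nu=\theta$. Once $\nu<-n$, we get $R^{2n}M(R)^2\to0$, and so $e_1\equiv0$.

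All minimizers for $v_h$ are thus straight lines of constant speed. They pass through every position with every velocity, so (2) gives $\Omega_h=0$ and $E_h=0$. The first identity says that $v_h=\nabla\psi$. The second says that $\partial_t\psi+\frac12|\nabla\psi|^2$ depends only on $t$, and that function of $t$ can be absorbed into $\psi$. This completes the proof of Theorem II.1. ∎

## V. Schrödinger bridges with an invisible prior

In this section $n\ge1$. Let $G^v_\epsilon(x,y)$ be the transition density from time $0$ to time $1$ of

$$dX=v(X,t)\,dt+\sqrt\epsilon\,dW.$$

It is positive and continuous. The endpoint coupling of the Schrödinger bridge is the unique coupling of the marginals with a density of the form $\hat\varphi(x)G_\epsilon^v(x,y)\varphi(y)$ [20].

Suppose that this coupling agrees with that of the Wiener prior for one pair of positive marginal densities. Then, for some positive continuous functions $g_0,g_1$,

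$$G_\epsilon^v(x,y)=g_0(x)\,G^0_\epsilon(x,y)\,g_1(y).\tag{18}$$

Conversely, (18) makes the couplings agree for all marginals. When (18) holds, we call $v$ *invisible to bridges at noise level $\epsilon$*.

**Theorem V.1.** *Fix $\epsilon>0$. Let $v=\nabla\psi$ be sublinear, with $\psi$ smooth, and suppose that*

$$V_\epsilon=\partial_t\psi+\tfrac12|\nabla\psi|^2+\tfrac\epsilon2\Delta\psi$$

*is bounded. Then $v$ is invisible to bridges at noise level $\epsilon$ if and only if $V_\epsilon$ depends only on $t$.*

The conclusion means that $v=\epsilon\nabla\log\varphi$ for a positive solution of $\partial_t\varphi+\frac\epsilon2\Delta\varphi=0$. In other words, the prior is already an $h$-transform of Wiener measure. The boundedness hypothesis holds, for example, for every smooth $\psi$ that is bounded together with its derivatives.

*Proof.* After a dilation of space we may take $\epsilon=1$. Write $V=V_1$. Let $Q_t(x,z)$ be the fundamental solution of $\partial_t-\frac12\Delta+V$ started at time $0$. The Girsanov and Feynman–Kac formulas give

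$$G_1^v(x,y)=e^{\psi(y,1)-\psi(x,0)}Q_1(x,y).$$

They also show that the ratio of $Q_t$ to the heat kernel lies between $e^{-\|V\|_\infty}$ and $e^{\|V\|_\infty}$. If $V=V(t)$, this ratio is constant in space and (18) follows.

Conversely, assume (18). Then

$$Q_1(x,y)=G_1^0(x,y)\,f_1(y)/f_0(x),$$

where $f_0$ and $f_1$ are bounded above and below by positive constants. For $\zeta\in\mathbb C^n$ and $\sigma\ge1$, define

$$f_{\zeta,\sigma}(z,t)=e^{-\zeta\cdot z-t\zeta\cdot\zeta/2}\int f_0(x)\,e^{\zeta\cdot x-|x|^2/(2\sigma^2)}Q_t(x,z)\,dx.$$

This is entire in $\zeta$, and it is the $L^2$ solution of

$$\partial_tf=\tfrac12\Delta f+\zeta\cdot\nabla f-Vf,\qquad f(z,0)=f_0(z)e^{-|z|^2/(2\sigma^2)}.\tag{19}$$

A Gaussian integration gives its final value:

$$f(z,1)=f_1(z)\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^{n/2}\exp\Big(-\frac{(z+\zeta)\cdot(z+\zeta)}{2(1+\sigma^2)}\Big).$$

For $|\zeta|\le\sigma$, both end values have $L^2$ norm at most $C\sigma^{n/2}$.

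We extend this bound to intermediate times by the argument of [18], [19]. The operator $\mathcal S=\frac12\Delta+i\operatorname{Im}\zeta\cdot\nabla$ is self-adjoint, and it commutes with the skew-adjoint operator $\operatorname{Re}\zeta\cdot\nabla$. On a subinterval of $(0,1]$ where $f\ne0$, put $\mathcal N=\langle\mathcal Sf,f\rangle/\|f\|^2$. By parabolic regularity, $\mathcal N$ is locally absolutely continuous, and

$$\Big|\frac d{dt}\log\|f\|-\mathcal N\Big|\le\|V\|_\infty,$$

$$\dot{\mathcal N}=\frac{2\|(\mathcal S-\mathcal N)f\|^2-2\operatorname{Re}\langle(\mathcal S-\mathcal N)f,Vf\rangle}{\|f\|^2}\ge-\tfrac12\|V\|_\infty^2.$$

Thus $\log\|f\|$ differs from a convex function by a bounded amount that depends only on $\|V\|_\infty$. Applying this on the maximal intervals where $f\neq0$, and using continuity at their ends, we obtain

$$\|f_{\zeta,\sigma}(\cdot,t)\|_{L^2}\le C\sigma^{n/2}\qquad(|\zeta|\le\sigma,\ 0\le t\le1).$$

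By Cauchy's estimates, the $\zeta$-derivatives of order $j$ at any fixed $\zeta$ are $O(\sigma^{n/2-j})$ in $L^2$. As $\sigma\to\infty$, dominated convergence shows that $f_{\zeta,\sigma}$ converges, locally uniformly in $(\zeta,z)$, to the function $f_\zeta$ defined without the Gaussian factor. Hence $f_\zeta(z,t)$ is a polynomial in $\zeta$.

For real $\zeta$, comparison with the heat kernel gives $C^{-1}\le f_\zeta\le C$. The polynomial is therefore constant, say $f_\zeta=f>0$. This one function solves the differential equation in (19) for every real $\zeta$. It follows that $\nabla f=0$, and $V=-\partial_t\log f$ depends only on $t$. ∎

## VI. Priors invisible to both problems

Each problem overlooks an infinite-dimensional family of priors. The two families have almost nothing in common.

**Theorem VI.1.** *Let $n\ge2$ and let $v$ be sublinear. The following are equivalent.*

*(a) $v$ is invisible to optimal transport, and to bridges at some noise level $\epsilon>0$.*

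*(b) $v$ is invisible to bridges along a sequence of noise levels tending to zero.*

*(c) $v$ does not depend on $x$.*

*Proof.* Under (c), the density $G_\epsilon^v$ is a translated heat kernel, so (b) holds.

Assume (b), and fix $x,x'$. By (18), along the sequence,

$$G^v_\epsilon(x',y)=C_\epsilon\,e^{y\cdot(x'-x)/\epsilon}G_\epsilon^v(x,y),$$

with $C_\epsilon$ independent of $y$. Since $v$ is Lipschitz in space, the Freidlin–Wentzell theorem [21, Section 5.6] and the continuity of $c$ give

$$-\epsilon\log\int_BG^v_\epsilon(x,y)\,dy\to\inf_Bc(x,\cdot)$$

for every ball $B$. Integrate the identity over small balls about two values of $y$, take the ratio, let $\epsilon\to0$, and then shrink the balls. We find that $c(x',y)-c(x,y)+y\cdot(x'-x)$ does not depend on $y$. This is condition (iii) of Theorem II.1, so (a) holds.

Assume (a), and take $h,\psi$ from Theorem II.1. The diffusion $X-h$ has drift $v_h=\nabla\psi$ and the same endpoints as $X$, so $v_h$ satisfies (18). Its potential $V_\epsilon=\frac\epsilon2\Delta\psi$ is bounded. By Theorem V.1, $\Delta\psi$ depends only on $t$. The components of $v_h$ are then harmonic and sublinear, hence constant in $x$. ∎

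## VII. Examples

### A. Nonlinear invisible priors

Let $\psi_0$ be smooth and bounded together with its derivatives, with $\nabla^2\psi_0\ge-\frac12I$. The characteristics issuing from $\psi_0$ do not cross before time $2$, and the resulting field $\nabla\psi$ satisfies (iv). It is invisible to optimal transport. Unless $\psi_0$ is constant, Theorem VI.1 shows that bridges detect it at every positive noise level.

### B. Incompressible and steady priors

Let $n\ge2$, and let $v$ be sublinear and invisible to optimal transport. By (iv) and (3), $\Omega=0$ and $E$ does not depend on $x$.

If $\nabla\cdot v=0$, then $v$ is harmonic, and so $v=v(t)$.

If $v$ does not depend on time, then $\frac12|v|^2$ is affine and nonnegative, hence constant. Therefore $(v\cdot\nabla)v=0$. Along each complete integral curve, the symmetric matrix $S=Dv$ satisfies $\dot S=-S^2$, which forces $S=0$.

Thus every non-uniform sublinear prior that is incompressible or steady, however weak, changes the optimal map between some two Gaussians.

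### C. Sharpness of the hypotheses

Let $\phi(t)>0$ be smooth, and let $v=(\dot\phi/\phi)\,x$. The substitution $X=\phi\xi$ gives

$$c(x,y)=\frac{|y/\phi(1)-x/\phi(0)|^2}{2\int_0^1\phi^{-2}dt},\qquad G_\epsilon^v\propto e^{-c/\epsilon},\qquad E=\frac{\ddot\phi}\phi\,x.$$

The term of $c$ that couples $x$ and $y$ is a negative multiple of $x\cdot y$, so (ii) always holds. The choice $\phi=e^{-3t}$ is the numerical example of [1]. There the prior bends the paths but leaves the optimal coupling unchanged.

Now take a nonconstant $\phi$ with $\phi(0)=\phi(1)=\int_0^1\phi^{-2}dt=1$. Then $c=\frac12|x-y|^2$ and $G^v_\epsilon=G^0_\epsilon$ for every $\epsilon$, although $E$ depends on $x$. Theorems II.1 and VI.1 therefore fail for $\gamma=1$, and Theorem V.1 fails for this linear prior, whose potential is quadratic.

Finally, Theorem II.1 needs $n\ge2$. On the line, two crossing paths can exchange their final segments at no extra cost, so the monotone coupling is optimal for every prior.
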